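# A critical noise level for the well-posedness of non-Gaussian statistical inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample space of an infinite-dimensional observation can be chosen in many ways without affecting the posterior distribution. We ask whether some choice makes the posterior distribution continuous in the observation. For noise with independent, identically distributed coefficients and a sufficiently regular density, we find an $\ell^1$-type obstruction that applies to every locally convex Souslin sample space and to every density except the Gaussian ones. For Laplace, logistic and Student noise and signals bounded in $\ell^2$, there is a critical noise level. Above it, the posterior distribution is continuous in variation even for coordinatewise convergence. Below it, no sample space makes the posterior probabilities continuous. The level is computed for the problem of locating a jump, and a necessary and sufficient condition is given for Gaussian and Besov priors. The continuity question for spherically invariant noise is answered in the negative.

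## 1. Introduction

A statistical inverse problem is solved by finding the conditional distribution of an unknown $X$ given an observation
$$Y=L(X)+\varepsilon ,$$
where the noise $\varepsilon$ is independent of $X$. The problem is called well-posed if some version of this posterior distribution depends continuously on the observation. When $Y$ is infinite-dimensional, continuity refers to a topology that the probabilistic model does not supply.

Lasanen [8] made three observations on this point. The sample space can be changed without changing the posterior distribution (Remark 1). Continuity of the posterior probabilities of all Borel sets forces the problem to be dominated (Theorem 2.8 and Remark 4). Any Borel function of the observation becomes continuous in some finer Souslin topology (Remark 3). This last topology need not respect the linear structure, so it says little about additive perturbations of the data. We are led to the following question.

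*Can a dominated problem be made well-posed by a suitable choice of the topological vector space of observations?*

We study mainly the decomposable noise $\sum_k\varepsilon_kf_k$ of [8, Sections 5.6–5.7], where the $\varepsilon_k$ are independent with a common density $p=e^{-V}$. Vectors are identified with their coefficient sequences. Under a mild condition on $p$, the problem is dominated as soon as the signal $L(X)=(L_k(X))_k$ lies in $\ell^2$. Three topics are considered.

- (i) An obstruction to continuity that is common to all sample spaces.
- (ii) The dependence of well-posedness on the noise level.
- (iii) An exact condition for random series priors.

### 1.1. Case (i): The obstruction

Let $X'$ be an independent copy of $X$. If $p$ is not Gaussian, then continuity in any sample space forces the series $\sum_ku_k(L_k(X)-L_k(X'))$ to converge in probability for every bounded sequence $u$ (Theorem 3.6). The prior and the forward mapping are otherwise arbitrary.

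In particular, the scalar problem $Y=Xh+\varepsilon$ with $h\in\ell^2\setminus\ell^1$ can be made well-posed only if the noise is Gaussian (Corollary 1). A related argument settles the question on spherically invariant noise that was left open in [8, Remark 12] (Theorem 5.2).

### 1.2. Case (ii): The critical noise level

Let the signals be bounded in $\ell^2$ and let the noise be $\sigma\varepsilon$, where $p$ is, for example, a Laplace, logistic or Student density. Theorem 5.1 gives a number $\sigma_*\in[0,\infty]$ with two properties. For $\sigma>\sigma_*$, the posterior distribution is continuous in variation on all of $\mathbf R^{\mathbf N}$. For $\sigma<\sigma_*$, every sample space fails. Thus, except possibly at one noise level, nothing can be gained by choosing the sample space.

The critical level can be positive and finite. For locating a jump of size $J$ from Fourier coefficients, Theorem 6.2 gives
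$$\sigma_*=\frac{(\pi+2)|J|}{\pi^2}\quad\text{(Laplace noise)},\qquad \sigma_*=\frac{4|J|}{\pi^2}\quad\text{(logistic or Cauchy noise)}.$$

### 1.3. Case (iii): Random series priors

Let the prior be Gaussian, $L$ linear and $V$ Lipschitz. Then the problem can be made well-posed if and only if $L$ maps the Cameron–Martin space of the prior into $\ell^1$. Theorem 6.1 proves this for series with independent log-concave coefficients, and for Gaussian series it also covers many lighter-tailed noise densities. The signals themselves need not lie in $\ell^1$.

*Notations.* We write $\mu_Z$ for the distribution of $Z$, $\nu=\mu_X$ for the prior, and $\nu(f)=\int f\,d\nu$. If $e^g$ is integrable, then $\nu^g=e^g\nu/\nu(e^g)$. The unit vectors of $\mathbf R^{\mathbf N}$ are $e_k$, the projection onto the first $n$ coordinates is $P_n$, and $\|\cdot\|$ is the norm of $\ell^2$. The letter $B$ always denotes a finite set of indices. Constants $C$ may change from line to line.

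### 1.4. A literature review

The theories of Stuart [15] and Latz [9] give sufficient conditions for well-posedness in a prescribed sample space. Both assume that the likelihood is continuous in the data. Kasanický and Mandel [5] study when the Gaussian Bayes formula is defined for all data in a given Hilbert space.

The closest results concern Laplace noise. Lasanen [8, Remark 15] proves continuity on $H^{-1}(S^1)$ when $\mathbf E\exp(\|L(X)\|_{\ell^1}/\sigma)<\infty$. Agapiou, Burger, Dashti and Helin [1, Lemma 3.6] prove that the density of a shifted Laplace product measure is continuous for shifts in a subspace of $\ell^1$. Kretschmann [6] uses $\ell^1$-type conditions to obtain Lipschitz continuity of the log-likelihood in the unknown. These conditions are all sufficient ones. We know of no earlier necessary condition for such noise, beyond domination, that holds in every sample space.

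The idea of testing a measurable functional against all linear topologies comes from Gaussian analysis. Sugita [16, 17] studied it under the name of essential continuity and found a trace class condition for double Wiener integrals; see also Lyons [11] on the Lévy area. Corollary 1 is an analogue of Sugita's condition. The standard inequalities for random series that we use are in [7], and the measure theory is in [3].

## 2. Posterior distributions and sample spaces

### 2.1. Two notions of stability

The unknown takes values in a Souslin space $F$ with Borel $\sigma$-algebra $\mathcal F$, and $L:F\to\mathbf R^{\mathbf N}$ is a Borel mapping. A *solution* is a regular conditional distribution $\mu(U,y)$ of $X$ given $Y=y$.

**Definition 2.1.** A *sample space* is a linear subspace $G\subset\mathbf R^{\mathbf N}$ with $\mu_Y(G)=1$, equipped with a locally convex Souslin topology in which the coordinates are Borel functions.

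The Borel sets of $G$ are the traces of those of $\mathbf R^{\mathbf N}$ [8, Remark 1]. Moreover, $G$ is hereditarily Lindelöf and its Borel probability measures are Radon [3].

**Definition 2.2.** The problem is *stabilizable* if there are a sample space $G$, a solution $\mu$ and Borel sets $A_0\subset A\subset G$ such that

1. $\mu_Y(A)=1$ and $\mu_Y(A_0)>0$;
2. for every $U\in\mathcal F$, the restriction of $\mu(U,\cdot)$ to $A$ is continuous at each point of $A_0$.

The problem is *totally stable* if some solution is continuous in variation on $\mathbf R^{\mathbf N}$ with the product topology.

Stabilizability is deliberately weak. It follows from $\mathcal F$-continuity in the sense of [8] on any set of full measure in any sample space. Hence it also follows from well-posedness in the variation or Hellinger distance. Total stability gives well-posedness in these distances on every sample space with continuous coordinates.

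**Lemma 2.3.** *Let $q$ be a continuous seminorm on a sample space $G$. Let $Z_n,Z_n'$, $n\in\mathbf N$, be $G$-valued random variables that all have the same distribution, and let $P_nZ_n=P_nZ'_n$. Then $q(Z_n-Z_n')\to0$ in probability.*

*Proof.* Let $\delta>0$. By Lusin's theorem, there is a compact $K\subset G$ of probability at least $1-\delta$ on which all coordinates are continuous. The compact sets
$$\{(z,z')\in K\times K:\ q(z-z')\ge\delta,\ P_nz=P_nz'\}$$
decrease to the empty set, so they are eventually empty. Then $P(q(Z_n-Z_n')\ge\delta)\le2\delta$. ∎

**Lemma 2.4.** *Let $G,\mu,A,A_0$ be as in Definition 2.2. Let the distributions of $W$ and $W_n$ be absolutely continuous with respect to $\mu_Y$, and let $q(W_n-W)\to0$ in probability for every continuous seminorm $q$. Then, for every $U\in\mathcal F$, $\mu(U,W_n)\to\mu(U,W)$ in probability on the event $\{W\in A_0\}$.*

*Proof.* Fix $U$ and $\delta>0$. For $y\in A_0$, choose a continuous seminorm $q_y$ such that $|\mu(U,z)-\mu(U,y)|<\delta$ whenever $z\in A$ and $q_y(z-y)<2$. Countably many of the balls $\{q_y(\cdot-y)<1\}$ cover $A_0$. Hence finitely many cover it up to a set of arbitrarily small $\mu_W$-measure.

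We have $W_n\in A$ almost surely. If $W\in A_0$ lies in the ball around $y$ and $q_y(W_n-W)<1$, then $|\mu(U,W_n)-\mu(U,W)|<2\delta$. ∎

### 2.2. The representation of posterior distributions

**Definition 2.5.** We say that *Assumption A* holds if the following conditions are satisfied.

1. $L(x)\in\ell^2$ for every $x\in F$.
2. The $\varepsilon_k$ are independent of each other and of $X$, and have the density $p=e^{-V}$, where $V:\mathbf R\to\mathbf R$ is locally Lipschitz.
3. For every $R>0$, the relative entropy $D(s)=\int p(t)\log\frac{p(t)}{p(t-s)}\,dt$ satisfies $D(s)\le C_Rs^2$ for $|s|\le R$.

We denote
$$l(t,s)=V(t)-V(t-s),\qquad \Lambda_{B,y}(x)=\sum_{k\in B}l(y_k,L_k(x)).$$
Condition 3 holds if $|V'(t)|\le C(1+|t|)^m$ and $\mathbf E|\varepsilon_1|^{2m}<\infty$ for some $m\ge0$. In particular, it holds for every Lipschitz $V$. Indeed,
$$D(s)+D(-s)=\int l(t,s)\big(p(t-s)-p(t)\big)dt\le \mathbf E\,l(\varepsilon_1,s)^2+\mathbf E\,l(\varepsilon_1,-s)^2 .$$

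Let Assumption A hold. Pinsker's inequality gives
$$\mathbf E|e^{l(\varepsilon_1,s)}-1|=\|p(\cdot-s)-p\|_{L^1}\le C|s|,\qquad |s|\le R.\tag{1}$$
Thus $p$ has bounded variation, is bounded and vanishes at infinity. By Kakutani's theorem [4] (see also Shepp [14]), the measure $\mu_{\varepsilon+L(x)}$ is equivalent to $\mu_\varepsilon$, with the density
$$\rho(x,y)=\exp\sum_{k=1}^\infty l(y_k,L_k(x)).$$
The series converges for $\mu_\varepsilon$-a.e. $y$, and we set $\rho=1$ where it diverges. Since relative entropy is additive,
$$\mathbf E\rho(x,\varepsilon)=1,\qquad \mathbf E\log\rho(x,\varepsilon)\ge-C_RR^2\quad\text{if }\|L(x)\|\le R.\tag{2}$$
The measures $\mu_Y$ and $\mu_\varepsilon$ are equivalent. By the generalized Bayes formula (see [8, Theorem 3.3]), every solution satisfies
$$\mu(U,y)=\frac{\nu(1_U\rho(\cdot,y))}{\nu(\rho(\cdot,y))}\qquad\text{for $\mu_\varepsilon$-a.e. }y.\tag{3}$$

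## 3. Consequences of continuity

Assumption A is in force throughout this section. We resample a distant block of noise coefficients in a way that preserves their means. The first lemma shows that such a perturbation is small in every sample space. A non-Gaussian likelihood, however, reacts to more than the mean.

**Lemma 3.1.** *Let $q$ be a continuous seminorm on a sample space $G$. Then $e_k\in G$ for all $k$. Let $\eta^n=\sum_{k\in B_n}\eta^n_ke_k$, where $\min B_n>n$ and, for each $n$, the coefficients are independent and centered. If all coefficients are bounded by a common constant $M$, then $\mathbf Eq(\eta^n)\to0$.*

*Proof.* The sets $G$ and $G+e_k$ have full $\mu_\varepsilon$-measure. They therefore intersect, and $e_k\in G$.

Let $\varepsilon'$ be an independent copy of $\varepsilon$, and put $d_k=\varepsilon_k-\varepsilon_k'$. Replacing $\varepsilon_k$ by $\varepsilon'_k$ for $k\in B_n$ preserves the distribution of $\varepsilon$. By Lemma 2.3, $q(\sum_{B_n}d_ke_k)\to0$ in probability.

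With independent random signs $r_k$, define
$$q_n(a)=\mathbf E\,q\Big(\sum_{k\in B_n}r_ka_ke_k\Big).$$
This seminorm is invariant under changes of signs, and hence is nondecreasing in each $|a_k|$. By the Kahane and Paley–Zygmund inequalities, $q(\sum r_ka_ke_k)\ge q_n(a)/2$ with probability at least a positive universal constant. The $d_k$ are independent and symmetric, so $q_n(d)\to0$ in probability.

Choose $b>0$ with $P(|d_1|\ge b)=1/2$, and let $I=\{k\in B_n:|d_k|\ge b\}$. Then $q_n(1_I)\le q_n(d)/b\to0$ in probability. The random set $B_n\setminus I$ has the same distribution as $I$. Since $q_n(1_{B_n})\le q_n(1_I)+q_n(1_{B_n\setminus I})$, the numbers $q_n(1_{B_n})$ tend to zero. Finally, symmetrization gives
$$\mathbf Eq(\eta^n)\le2\,\mathbf Eq_n(\eta^n)\le2Mq_n(1_{B_n}).\qquad∎$$

Until Theorem 3.6, we assume that $\|L(x)\|\le R$ for all $x$.

**Definition 3.2.** For $\Phi\subset C([-R,R])$, let $\Sigma_n(\Phi)$ consist of the functions $\sum_{k\in B}\varphi_k\circ L_k$, where $\min B>n$ and $\varphi_k\in\Phi$. The family $\Phi$ is *negligible* if $\nu^{g_n}\to\nu$ in variation for every sequence $g_n\in\Sigma_n(\Phi)$.

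**Lemma 3.3.**

*(a) If $\nu^{g_n}\to\nu$ setwise for every sequence $g_n\in\Sigma_n(\Phi)$, then $\Phi$ is negligible.*

*(b) Let $\Phi$ and $\Psi$ be negligible, $0<\theta<1$ and $C>0$. Then the following families are negligible: the uniform closure of $\Phi$, the family $\theta\Phi+(1-\theta)\Psi$, and the family $\Phi+\{\varphi:|\varphi(s)|\le Cs^2\}$.*

*Proof.* (a) Suppose that $\Phi$ is not negligible. Then there are $c\in(0,1)$ and $g_n\in\Sigma_n(\Phi)$ with disjoint index sets such that the bounded densities $f_n=d\nu^{g_n}/d\nu$ satisfy $\nu(\sqrt{f_n})\le1-c$. By the hypothesis, $\nu(hf_n)\to\nu(h)$ for all bounded measurable $h$. After passing to a subsequence, $\sqrt{f_n}$ converges weakly in $L^2(\nu)$ to some $\psi$. The set $U=\{\psi\le1-c\}$ has positive measure.

Fix $m$ and put $h_0=1$. We can choose indices $m<n_1<\dots<n_m$ successively so that the products $h_j=f_{n_1}\cdots f_{n_j}$ satisfy
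$$|\nu(h_j)-\nu(h_{j-1})|\le m^{-2},\qquad \nu(1_U\sqrt{h_j})\le(1-c)\,\nu(1_U\sqrt{h_{j-1}})+m^{-2}.$$
Call the last product $H_m$. Then $\nu(H_m)\to1$ and $\nu(1_U\sqrt{H_m})\to0$ as $m\to\infty$.

The function $H_m/\nu(H_m)$ is the density of $\nu^g$ for some $g\in\Sigma_m(\Phi)$. These measures converge setwise to $\nu$, so their densities are uniformly integrable by the Vitali–Hahn–Saks theorem. The densities tend to zero in measure on $U$. Hence $\nu(U)=0$, which is a contradiction.

(b) The first claim holds because the sums are finite. If $f_n,f'_n\to1$ in $L^1(\nu)$, then the same is true of $f_n^\theta (f'_n)^{1-\theta}$, which lies between them. This gives the second claim. For the third, the added sums are bounded by $C\sum_{k>n}L_k^2$, which is at most $CR^2$ and tends to zero pointwise. ∎

For an integrable function $w$ of compact support, put
$$\varphi_w(s)=\int l(t,s)w(t)\,dt .$$
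Let $\mathcal W_M$ consist of the integrable $w$ supported in $[-M,M]$ such that
$$\int w(t)\,dt=\int tw(t)\,dt=0,\qquad p+w\ge0.$$

**Theorem 3.4.** *If the problem is stabilizable, then $\Phi_M=\{\varphi_w:w\in\mathcal W_M\}$ is negligible for every $M>0$.*

*Proof.* Let $g_n=\sum_{k\in B_n}\varphi_{w_{n,k}}\circ L_k\in\Sigma_n(\Phi_M)$. Write $\nu_n=\nu^{g_n}$ and $f_n=d\nu_n/d\nu$. By Lemma 3.3(a), it is enough to show that $\nu_n\to\nu$ setwise. Take $G,\mu,A,A_0$ from Definition 2.2. The event $\Gamma=\{\varepsilon\in A_0\}$ has positive probability.

*Step 1: Resampling.* Let $\zeta_{n,k}$ be independent of each other and of $\varepsilon$, with densities proportional to $(p+w_{n,k})1_{[-M,M]}$. Put $Y^n_k=\zeta_{n,k}$ if $k\in B_n$ and $|\varepsilon_k|\le M$. Otherwise put $Y^n_k=\varepsilon_k$.

For $k\in B_n$, the density of $Y_k^n$ is $p+w_{n,k}$, so $\mu_{Y^n}\ll\mu_\varepsilon$. The differences $Y_k^n-\varepsilon_k$ are independent, centered and bounded by $2M$. Lemmas 3.1 and 2.4 give, for every $U\in\mathcal F$,
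$$\mu(U,Y^n)\to\mu(U,\varepsilon)\quad\text{in probability on }\Gamma .\tag{4}$$

*Step 2: The perturbed likelihood.* Fix $x$ and write $s_k=L_k(x)$. The variables
$$N_{n,k}=l(Y^n_k,s_k)-l(\varepsilon_k,s_k)-\varphi_{w_{n,k}}(s_k),\qquad k\in B_n,$$
are independent and centered. They satisfy $|N_{n,k}|\le C|s_k|$, because $V$ is Lipschitz on $[-M-R,M+R]$. Hence their sum $N_n(x)$ tends to zero in $L^2(P)$.

Put $\rho_n(x)=\rho(x,\varepsilon)e^{N_n(x)}$. Then $\rho(x,Y^n)=e^{g_n(x)}\rho_n(x)$ almost surely, and (3) gives
$$\mu(U,Y^n)=\frac{\nu_n(1_U\rho_n)}{\nu_n(\rho_n)}\quad\text{almost surely}.\tag{5}$$
By (1),
$$\mathbf Ee^{l(\varepsilon_k,s_k)+N_{n,k}}=\mathbf Ee^{N_{n,k}}+\mathbf E\big[(e^{l(\varepsilon_k,s_k)}-1)(e^{N_{n,k}}-1)\big]\le1+Cs_k^2 .$$
Together with independence and (2), this yields
$$\mathbf E\rho_n(x)\le\exp\Big(C\sum_{k>n}s_k^2\Big),\qquad\mathbf E\log\rho_n(x)\ge-C,\tag{6}$$
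where $C$ does not depend on $x$ or $n$. By Scheffé's lemma, the functions $\delta_n(x)=\mathbf E|\rho_n(x)-\rho(x,\varepsilon)|$ tend to zero pointwise. They are also uniformly bounded.

*Step 3: Uniform integrability.* Let $\nu_n(U)>0$. Apply Jensen's inequality to the numerator and to the denominator of (5). By (6),
$$\mathbf E\log\mu(U,Y^n)\ge\log\nu_n(U)+\frac{\nu_n(1_U\,\mathbf E\log\rho_n)}{\nu_n(U)}-\log\nu_n(\mathbf E\rho_n)\ge\log\nu_n(U)-C.$$
Define $m_n(U)=\mathbf E[\mu(U,Y^n)\mid\Gamma]$. Since $\log\mu\le0$,
$$P(\Gamma)\log m_n(U)\ge\mathbf E[1_\Gamma\log\mu(U,Y^n)]\ge\mathbf E\log\mu(U,Y^n).$$
It follows that
$$\nu_n(U)\le e^C\,m_n(U)^{P(\Gamma)}.$$
The measures $m_n\ll\nu$ converge setwise by (4). By the Vitali–Hahn–Saks theorem, they are uniformly absolutely continuous with respect to $\nu$. Hence the $f_n$ are uniformly integrable.

*Step 4: The limit.* By the Dunford–Pettis theorem, every subsequence of $(f_n)$ has a further subsequence that converges weakly in $L^1(\nu)$ to some probability density $f$. Write $\rho=\rho(\cdot,\varepsilon)$. We claim that along this subsequence
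$$\nu_n(1_U\rho_n)\to\nu(1_Uf\rho)\quad\text{in }L^1(P).$$
First, $\nu_n(\delta_n)\to0$ by uniform integrability, so $\rho_n$ may be replaced by $\rho$. For the truncation $\min(\rho,T)$, the claim follows from weak convergence and bounded convergence. The truncation error $\mathbf E(\rho(x,\varepsilon)-T)_+$ is at most $1$ and decreases to zero as $T\to\infty$. By uniform integrability, its integrals against $f_n\nu$ and $f\nu$ tend to zero uniformly in $n$. This proves the claim.

Comparing (4) and (5), we obtain
$$\frac{\nu(1_Uf\rho)}{\nu(f\rho)}=\frac{\nu(1_U\rho)}{\nu(\rho)}\quad\text{almost surely on }\Gamma.$$
Take $U=\{f>1\}$, and note that $\nu(U)<1$. If $\nu(U)>0$, the left side is strictly larger than the right side, because $\rho>0$. Thus $f\le1$, and so $f=1$. Therefore $\nu_n\to\nu$ setwise. ∎

For Gaussian $p$, all functions in $\Phi_M$ vanish. In every other case the theorem has content.

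**Lemma 3.5.** *If $p$ is not Gaussian and the problem is stabilizable, then $\{s\mapsto us:|u|\le c\}$ is negligible for some $c>0$.*

*Proof.* There is a $\psi\in C_c^\infty(\mathbf R)$ with $\int\psi=\int t\psi=0$ and $\int V'\psi=1$. Otherwise $V'$ would be affine almost everywhere, and $p$ would be Gaussian. The density $p$ has a positive minimum on the support of $\psi$. Hence, for suitable $c$ and $M$, we have $u\psi\in\mathcal W_M$ whenever $|u|\le c$.

The function $\varphi_\psi(s)=\int V(t)(\psi(t)-\psi(t+s))\,dt$ is smooth and equals $s+O(s^2)$. Now apply Theorem 3.4 and Lemma 3.3(b). ∎

We now drop the bound on the signals.

**Theorem 3.6.** *Let Assumption A hold with a non-Gaussian $p$, and let $X'$ be an independent copy of $X$. If the problem is stabilizable, then*
$$\sum_{k=1}^\infty u_k\big(L_k(X)-L_k(X')\big)$$
*converges in probability for every $u\in\ell^\infty$.*

*Proof.* Let $R$ be so large that $F_R=\{\|L\|\le R\}$ has positive prior measure. By (3), $\mu(F_R,y)>0$ almost everywhere. The quotient $\mu(U\cap F_R,y)/\mu(F_R,y)$ is a solution for the conditioned prior $\nu_R=\nu(\cdot\mid F_R)$. After removing a null set from $A$ and $A_0$, we see that the conditioned problem is stabilizable.

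By scaling, we may assume that $|u_k|\le c$. Let $g_n=\sum_{k\in B_n}u_kL_k$, where $\min B_n>n$. By Lemma 3.5, $g_n-\log\nu_R(e^{g_n})\to0$ in $\nu_R$-probability. Hence $g_n(X)-g_n(X')\to0$ in probability on $\{X,X'\in F_R\}$. Letting $R\to\infty$ gives the Cauchy criterion. ∎

## 4. The critical exponent

We next measure the upper tail of the log-likelihood under the prior, uniformly over all observations.

**Definition 4.1.** The *critical exponent* $\beta_*$ is the supremum of those $\beta>0$ for which there are an index $n_0$ and constants $c_{B,y}$ such that the functions
$$\Lambda_{B,y}-c_{B,y},\qquad y\in\mathbf R^{\mathbf N},\quad \min B>n_0,$$
are bounded in $\nu$-probability and satisfy $\sup_{B,y}\nu\big(e^{\beta(\Lambda_{B,y}-c_{B,y})}\big)<\infty$. If there is no such $\beta$, we set $\beta_*=0$.

Boundedness in probability determines the constants up to a bounded error, so one may always use medians. The exponent does not change if uniformly bounded functions are added to the $\Lambda_{B,y}$.

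**Lemma 4.2.** *Let Assumption A hold, and let $G$ be a metrizable sample space with continuous coordinates. Suppose that for each compact $K\subset G$ there are $\beta>1$, $n_0$ and constants $c_{B,y}$ such that*

1. *$\nu\big(e^{\beta(\Lambda_{B,y}-c_{B,y})}\big)$ is bounded for $y\in K$ and $\min B>n_0$;*
2. *$\Lambda_{B,y}-c_{B,y}\to0$ in $\nu$-probability as $\min B\to\infty$, uniformly in $y\in K$.*

*Then some solution is continuous in variation on $G$.*

*Proof.* Fix $K$. The two conditions imply that $\nu(e^{\Lambda_{B,y}-c_{B,y}})\to1$ uniformly as $\min B\to\infty$. After increasing $n_0$, the densities $f_{B,y}=e^{\Lambda_{B,y}}/\nu(e^{\Lambda_{B,y}})$ are therefore bounded in $L^\beta(\nu)$, and hence uniformly integrable. They tend to $1$ in probability, uniformly in $y\in K$, as $\min B\to\infty$.

Write $f_{n,y}=f_{(n_0,n],y}$. For $m>n>n_0$ we have
$$f_{m,y}=a\,f_{n,y}\,f_{(n,m],y}$$
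with a constant $a=a(n,m,y)>0$. Consider any sequence of triples with $m>n\to\infty$ and $y\in K$. Along it, $f_{m,y}/a-f_{n,y}\to0$ in probability. The constants $a$ are bounded, since otherwise a subsequence of the uniformly integrable densities $f_{n,y}$ would tend to zero in probability. Thus $f_{m,y}-af_{n,y}\to0$ in $L^1(\nu)$, and integration gives $a\to1$. Consequently $f_{n,y}$ converges in $L^1(\nu)$ to a density $f_y$, uniformly in $y\in K$.

The posterior distribution $\mu_n(\cdot,y)$ given the first $n$ coordinates has a density proportional to $w_yf_{n,y}$, where $w_y=\prod_{k\le n_0}p(y_k-L_k)$. Since $p$ is positive, bounded and continuous, both $f_{n,y}$ and $\mu_n(\cdot,y)$ are norm continuous in $y$. The function $y\mapsto\nu(w_yf_y)$ is positive and continuous, and hence bounded below on $K$. Therefore $\mu_n(\cdot,y)$ converges in variation, uniformly on $K$.

The limit is continuous on every compact set, and hence on $G$. It is a solution, because $\mu_n(U,Y)\to P(X\in U\mid Y)$ almost surely by martingale convergence. ∎

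**Theorem 4.3.** *Let Assumption A hold.*

*(a) If $\beta_*>1$, then the problem is totally stable.*

*(b) Suppose that $\sup_x\|L(x)\|<\infty$, that $V$ is Lipschitz, and that $V'$ is Lipschitz outside some bounded interval. If $\beta_*<1$, then the problem is not stabilizable.*

*Proof.* (a) Take $G=\mathbf R^{\mathbf N}$ and let $c_{B,y}$ be medians. We only need to check Condition 2 of Lemma 4.2, for which we use a classical argument on series in $L^0$ (cf. [7]).

If the condition fails, the symmetrization inequality for medians gives disjoint sets $B_j\subset(n_0,\infty)$ and points $y^j$ such that
$$\Delta_j=\Lambda_{B_j,y^j}(X)-\Lambda_{B_j,y^j}(X')$$
does not tend to zero in probability. Every finite subsum of the $\Delta_j$ has the form $\Lambda_{B,y}(X)-\Lambda_{B,y}(X')$. Hence the sums $\sum_{j\le m}\pm \Delta_j$ are bounded in probability, uniformly in $m$ and in the signs. Choosing the signs at random and using the Paley–Zygmund inequality, we get $\sum_j\Delta_j^2<\infty$ almost surely. This is a contradiction.

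(b) Assume that the problem is stabilizable, and fix $0<\beta<1$. We show that $\beta_*\ge\beta$. Let $\|L\|\le R$ and $\kappa=\|V'\|_\infty$. The main step is to prove that the family
$$\{\beta\,l(t,\cdot):t\in\mathbf R\}\tag{7}$$
is negligible. Fix $\delta\in(0,1-\beta)$. The terms $O(s^2)$ below are uniform in $t$ and in $|s|\le R$.

For $|t|$ larger than some $T_0$, we have $l(t,s)=V'(t)s+O(s^2)$. The values of $V'$ at these points form a bounded set, so finitely many of them form a $\delta$-net. Hence there is a $T$ such that to each $t\in\mathbf R$ corresponds a point $t^*\in[-T,T]$ with
$$l(t^*,s)=l(t,s)+us+O(s^2),\qquad|u|\le\delta .\tag{8}$$
For $|t|\le T$ we simply take $t^*=t$.

Let $\chi_{a,h}$ denote the uniform density on $[a-h,a+h]$. For $0<h\le1$, put
$$w=(1-\delta)\chi_{t^*,h}+b\,\chi_{a,1}-p1_{[-M,M]},$$
where
$$b=\int_{-M}^Mp(r)\,dr-(1-\delta),\qquad a=\frac1b\Big(\int_{-M}^Mrp(r)\,dr-(1-\delta)t^*\Big).$$
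By dominated convergence, $\int_{-M}^Mrp(r)\,dr=o(M)$. We can therefore fix $M\ge T+1$ so that, for all $t^*$,
$$\delta/2\le b\le\delta,\qquad|a|+1\le M,\qquad|p(M)-p(-M)|\le\delta.$$
Then $w\in\mathcal W_M$.

If $\chi$ has compact support and total variation $v$, then $\varphi_\chi(s)=\int_0^s\int V'(z)\chi(z+r)\,dz\,dr$, and so
$$\Big|\varphi_\chi(s)-s\int V'\chi\Big|\le\tfrac12\kappa vs^2.$$
Apply this to the last two terms of $w$, noting that $\int_{-M}^MV'p=p(-M)-p(M)$. Then let $h\to0$ and use (8). We find that the uniform closure of $\Phi_M$ contains, for each $t$, a function
$$(1-\delta)\,l(t,s)+u_ts+O(s^2),\qquad|u_t|\le(\kappa+2)\delta .$$
By Theorem 3.4 and Lemma 3.3(b), the functions $(1-\delta)l(t,s)+u_ts$ form a negligible family. With $\theta=\beta/(1-\delta)$,
$$\beta\,l(t,s)=\theta\big[(1-\delta)l(t,s)+u_ts\big]+(1-\theta)\Big[-\frac{\theta u_t}{1-\theta}\,s\Big].$$
Since $V$ is Lipschitz, $p$ is not Gaussian. For small $\delta$, the second bracket belongs to the negligible family of Lemma 3.5. Hence (7) is negligible by Lemma 3.3(b).

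Now take $c_{B,y}=\beta^{-1}\log\nu(e^{\beta\Lambda_{B,y}})$. The exponential moments in Definition 4.1 equal $1$. By negligibility, $\Lambda_{B,y}-c_{B,y}\to0$ in probability as $\min B\to\infty$, uniformly in $y$. Deleting the indices $k\le n$ from $B$ changes each of $\Lambda_{B,y}$ and $c_{B,y}$ by at most $n\kappa R$. Thus the whole family is bounded in probability, and $\beta_*\ge\beta$. ∎

**Remark 1.** The bound on the signals cannot be omitted from (b). Take $p(t)=\frac12e^{-|t|}$, $P(X=k)=2^{-k}$ and $L(k)=k^2e_k$. The choice $B=\{k\}$, $y_k=k^2$ shows that $\beta_*=0$. Yet the posterior weights $2^{-k}\exp(|y_k|-|y_k-k^2|)$ are summable uniformly on bounded sets of the sample space $\{y:y_k/k\to0\}$, normed by $\sup_k|y_k|/k$. The problem is well-posed in that space.

## 5. Examples of noise

### 5.1. Gaussian noise

**Corollary 1.** *Let $X$ be a non-constant real random variable and $L(x)=xh$, where $h\in\ell^2\setminus\ell^1$. Under Assumption A, the problem is stabilizable if and only if $p$ is Gaussian.*

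*Proof.* If $p$ is not Gaussian, apply Theorem 3.6 with $u_k=\operatorname{sgn}h_k$.

Let $p$ be Gaussian with mean $m$ and variance $v$. Let $G_0$ be the space of all $y$ for which $\sum h_ky_k$ converges. It is a separable Fréchet space under the seminorms $|y_k|$ and $\sup_n|\sum_{k\le n}h_ky_k|$. If $\mathbf m=(m,m,\dots)$ is not in $G_0$, adjoin it as a topological direct summand.

The set $A=\mathbf m+G_0$ has full measure, and $z(y)=\sum h_k(y_k-m)$ is continuous on it. The posterior density is proportional to $\exp\big((xz(y)-\frac12x^2\|h\|^2)/v\big)$. By dominated convergence, the posterior distribution is continuous in variation on $A$. ∎

Taking $X\in\{0,1\}$, we see that for non-Gaussian $p$ and $h\in\ell^2\setminus\ell^1$, the density $d\mu_{\varepsilon+h}/d\mu_\varepsilon$ has no continuous version on any sample space. Thus the continuity results for this density in [1, 8] cannot be extended beyond $\ell^1$.

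### 5.2. Laplace noise and other heavy-tailed noise

We consider $Y=L(X)+\sigma\varepsilon$ with $\sigma>0$, and assume one of the following conditions.

- **(L)** $p(t)=\frac12e^{-|t|}$.
- **(S)** $V'$ is bounded and Lipschitz.

Condition (S) covers the logistic, Huber and Student densities. The constant $\kappa=\|V'\|_\infty$ equals $1$ for the standard logistic and Cauchy densities. We use the conventions $1/0=\infty$ and $1/\infty=0$.

**Theorem 5.1.** *Let (L) or (S) hold, and let $\sup_x\|L(x)\|<\infty$. Put $\sigma_*=1/\beta_*$, where $\beta_*$ is the critical exponent for $\sigma=1$. Then the problem is totally stable for $\sigma>\sigma_*$ and is not stabilizable for $\sigma<\sigma_*$.*

*If (S) holds and $p$ is even, then $\sigma_*=\kappa/\lambda_*$, where*
$$\lambda_*=\sup\Big\{\lambda\ge0:\ \sup_u\mathbf E\,e^{\lambda\langle u,\,L(X)-\mathbf EL(X)\rangle}<\infty\Big\}$$
*and $u$ runs over the finitely supported sequences with $|u_k|\le1$.*

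*Proof.* Under (L), the functions $\Lambda_{B,y}$ at level $\sigma$ are those at level $1$ divided by $\sigma$. Under (S), they equal
$$\sigma^{-1}\sum_{k\in B}V'(y_k/\sigma)L_k$$
up to an error of at most $C\sigma^{-2}\|L\|^2$, which is bounded. In both cases the critical exponent at level $\sigma$ is $\sigma\beta_*$, and Theorem 4.3 applies.

If (S) holds and $p$ is even, the range of $V'$ is a symmetric interval with closure $[-\kappa,\kappa]$. The family of linear sums is then symmetric, so a uniform exponential bound on its upper tails also bounds its lower tails. Hence centering by medians and centering by means give the same exponent. The first $n_0$ coordinates contribute only a bounded amount. Therefore $\beta_*=\lambda_*/\kappa$. ∎

In the even smooth case, the critical level thus depends on the noise density only through the number $\kappa$.

### 5.3. Spherically invariant noise

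In coordinates, the model of [8, Section 5.4] is $Y=L(X)+\gamma Z$ with $L(F)\subset\ell^2$. Here $Z$ has independent standard normal coordinates, $\gamma>0$, and $X,\gamma,Z$ are independent. The problem is dominated by $\mu_{\gamma Z}$, which is equivalent to $\mu_Y$.

**Theorem 5.2.** *If neither $\gamma$ nor $L(X)$ is almost surely constant, then the problem is not stabilizable.*

*Proof.* Suppose that it is stabilizable. As in the proof of Theorem 3.6, we may condition the prior so that $L(X)$ is bounded in $\ell^2$ and still non-constant. Put $\gamma_y^2=\lim_n n^{-1}\sum_{k\le n}y_k^2$, so that $\gamma_Y=\gamma$ almost surely. The Cameron–Martin formula gives, as in [8, Theorem 5.3],
$$\mu(\cdot,y)=\nu^{H_y/\gamma_y^2}\quad\text{a.e.},\qquad H_y(x)=\sum_ky_kL_k(x)-\tfrac12\|L(x)\|^2 .$$

The sample space $G$ is linear and carries $\gamma Z$, so it carries $Z$. Let $\gamma'$ be a copy of $\gamma$ that is independent of $(\gamma,Z)$. Put
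$$W=\gamma Z,\qquad W_n=\gamma P_nZ+\gamma'(Z-P_nZ).$$
Given $\gamma$ and $\gamma'$, the distribution of $W_n$ is equivalent to that of $\gamma'Z$. Hence $\mu_{W_n}\ll\mu_Y$ and $\gamma_{W_n}=\gamma'$ almost surely. Lemma 2.3, applied to $Z$ and $2P_nZ-Z$, shows that $q(W_n-W)\to0$ in probability for every continuous seminorm $q$.

For fixed $\gamma$ and $\gamma'$, the functions $e^{H_{W_n}/\gamma'^2}$ converge to $e^{H_W/\gamma'^2}$ in $\nu\otimes\mu_Z$-measure. They are bounded in $L^2(\nu\otimes\mu_Z)$, so they converge in $L^1$. Since $\mathcal F$ is countably generated, Lemma 2.4 gives
$$\nu^{H_W/\gamma'^2}=\nu^{H_W/\gamma^2}\quad\text{almost surely on }\{W\in A_0\}.$$
The event $\{W\in A_0,\ \gamma'\ne\gamma\}$ has positive probability, and on it $H_W$ must be constant $\nu$-almost everywhere. But $P(H_W(x)=H_W(x'))=0$ whenever $L(x)\ne L(x')$. By Fubini's theorem, $H_W$ is almost surely non-constant, which is a contradiction. ∎

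## 6. Examples of priors

### 6.1. Random series

Let
$$L(X)=v_0+\sum_{j=1}^\infty\xi_jv_j,\qquad\sum_{j=0}^\infty\|v_j\|^2<\infty,$$
where the $\xi_j$ are independent and have log-concave densities, mean zero and variance one. Linear images of Gaussian, Besov and uniform series priors have this form. Define $T:\ell^2\to\ell^2$ by $Ta=\sum_{j\ge1}a_jv_j$. In the Gaussian case, $T(\ell^2)$ is the Cameron–Martin space of the signal.

We use three known results.

- *The little Grothendieck theorem* [13]. If $T:\ell^2\to\ell^1$ is bounded, there is a summable sequence $w_k>0$ such that $\|T^*u\|^2\le\sum w_ku_k^2$ for all finitely supported $u$.
- *Exponential concentration.* There are universal constants $c,C>0$ such that $\mathbf Ee^{c|g-\mathbf Eg|}\le C$ for every $1$-Lipschitz function $g$ of $(\xi_1,\dots,\xi_d)$ and every $d$. This follows from the Poincaré inequality for log-concave densities on the line [2] and its tensorization [10].
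- *The Maurey–Pisier inequality* [12]. An integrable, locally Lipschitz function $g$ of a standard Gaussian vector satisfies $\mathbf Ee^{g-\mathbf Eg}\le\mathbf E\exp(\pi^2\|\nabla g\|^2/8)$.

**Theorem 6.1.** *Let Assumption A hold with a non-Gaussian $p$.*

*(a) If the problem is stabilizable, then $T(\ell^2)\subset\ell^1$.*

*(b) If $T(\ell^2)\subset\ell^1$ and $V$ is Lipschitz, then the problem is totally stable.*

*(c) Let $T(\ell^2)\subset\ell^1$, let the $\xi_j$ be Gaussian, and let $|V'(t)|\le C(1+|t|)$ and $\mathbf E\varepsilon_1^2<\infty$. Then some solution is continuous in variation on a Hilbert sample space.*

*Proof.* (a) Let $a\in\ell^2$ and $u_k=\operatorname{sgn}(Ta)_k$. By Theorem 3.6, the sums
$$\langle P_nu,L(X)-L(X')\rangle=\sum_j(\xi_j-\xi'_j)(T^*P_nu)_j$$
are bounded in probability. By log-concavity, the fourth moments of the $\xi_j$ are uniformly bounded. The Paley–Zygmund inequality therefore gives $\sup_n\|T^*P_nu\|<\infty$. Hence the sums $\sum_{k\le n}|(Ta)_k|=\langle a,T^*P_nu\rangle$ are bounded.

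(b) By the closed graph theorem, $T:\ell^2\to\ell^1$ is bounded. Take the weights $w_k$ of the little Grothendieck theorem. For all $b_k\ge0$ we then have
$$\sum_{k\in B}b_k|(Ta)_k|\le\Big(\sum_{k\in B}w_kb_k^2\Big)^{1/2}\|a\|.\tag{9}$$
Let $\min B>n$. By (9), $\Lambda_{B,y}(X)$ is a Lipschitz function of the $\xi_j$, with constant at most $\|V'\|_\infty(\sum_{k>n}w_k)^{1/2}$. This constant tends to zero uniformly in $B$ and $y$.

Exponential concentration applies to the truncated series. It passes to the full series by $L^2$-convergence and Fatou's lemma. Taking $c_{B,y}=\nu(\Lambda_{B,y})$, we obtain $\beta_*=\infty$, and Theorem 4.3(a) applies.

(c) With the same weights, $G=\{y:\sum w_ky_k^2<\infty\}$ is a Hilbert sample space. Let $K\subset G$ be compact, $y\in K$ and $\min B>n$. The variable $\Lambda_{B,y}(X)$ depends only on a finite-dimensional orthogonal projection of $\xi$. By (9),
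$$\|\nabla_\xi\Lambda_{B,y}\|^2\le C\sum_{k>n}w_k\big(1+y_k^2+L_k(X)^2\big)\le\delta_n\big(1+\|L(X)\|^2\big),$$
where $\delta_n\to0$ and $\delta_n$ does not depend on $B$ or on $y\in K$. The Maurey–Pisier inequality and Fernique's theorem imply
$$\nu\Big(\cosh\big(2\Lambda_{B,y}-2\nu(\Lambda_{B,y})\big)\Big)\to1$$
uniformly as $\min B\to\infty$. Both conditions of Lemma 4.2 follow, with $\beta=2$. ∎

**Remark 2.** Let $L(X)$ be the sequence of real Fourier coefficients of a random function $X$ on $(0,2\pi)$, and let the noise be Laplace. This is the real form of the noise in [8, Section 5.7].

If $X$ is a Brownian bridge, its Cameron–Martin space consists of periodic $H^1$-functions, whose coefficients are summable. The problem is then totally stable, although $L(X)\notin\ell^1$ almost surely.

If $X$ is a Brownian motion, its Cameron–Martin space contains the function $t$, whose sine coefficients are $-2/k$. The problem is then not stabilizable at any noise level.

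### 6.2. The location of a jump

Let $f$ be $2\pi$-periodic and Lipschitz on $(0,2\pi)$, with a jump $J=f(0+)-f(0-)\ne0$. Let $X$ be uniformly distributed on $[0,2\pi)$. Let $L(x)$ be the sequence of coefficients of $f(\cdot-x)$ in the system $1,\cos kt,\sin kt$.

**Theorem 6.2.** *Under (L), the critical noise level is $\sigma_*=(\pi+2)|J|/\pi^2$. Under (S) with an even $p$, it is $\sigma_*=4\kappa|J|/\pi^2$.*

*Proof.* The function $f$ differs from $\frac J\pi\sum_kk^{-1}\sin kt$ by a periodic Lipschitz function. The coefficient sequences of the translates of that function are bounded in $\ell^1$. Removing it changes the $\Lambda_{B,y}$ by uniformly bounded functions. We may thus assume that the two coordinates of frequency $k$ are, up to signs, $\frac ak\cos kx$ and $\frac ak\sin kx$, where $a=|J|/\pi$.

By Theorem 5.1, we have to find the critical exponent of a family of finite sums
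$$g(x)=\sum_k\frac ak\psi_k(kx),$$
where the $\psi_k$ are $2\pi$-periodic, $2$-Lipschitz and of mean zero. There are two cases.

- Under (S), $\psi_k(t)=u_k\cos t+u_k'\sin t$ with $|u_k|,|u'_k|\le1$. We put $\alpha=4/\pi$.
- Under (L), $\psi_k$ is obtained by centering $-|z_k-\cos t|-|z'_k-\sin t|$, where $z_k,z_k'\in\mathbf R$ and either term may be absent. We put $\alpha=1+2/\pi$.

The theorem follows once we show that the exponent is $1/(a\alpha)$ in both cases.

*A pointwise bound.* We claim that, uniformly in $x$ and in the $\psi_k$,
$$\sum_{k\le N}k^{-1}\psi_k(kx)\le\alpha\log N+C.\tag{10}$$
Under (S), this follows from
$$\psi_k(t)\le|\cos t|+|\sin t|=\frac4\pi-\frac8\pi\sum_{j\ge1}\frac{\cos4jt}{16j^2-1}$$
and the classical inequality $\sum_{k\le N}k^{-1}\cos kt\ge-1$. Under (L), the triangle inequality gives
$$\psi_k(t)\le H(t):=\mathbf E|\cos t-\cos X|+\mathbf E|\sin t-\sin X|.$$
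The function $H$ is even and $\pi/2$-periodic. On $[0,\pi/2]$,
$$H(t)=\tfrac2\pi\big[(1+t)\sin t+(1+\tfrac\pi2-t)\cos t\big],\qquad H'(t)=\tfrac2\pi\big[t\cos t-(\tfrac\pi2-t)\sin t\big].$$
Since $t/\sin t$ is increasing, $H'\le0$ on $[0,\pi/4]$. Hence $H\le H(0)=\alpha$, and (10) holds.

*The lower bound for the exponent.* Let $g_j$ be the part of $g$ with $2^j\le k<2^{j+1}$. The Fourier coefficients of $\psi_k$ satisfy $\sum_mm^2|\widehat\psi_k(m)|^2\le4$. For fixed $m\ne0$, the functions $e^{imkx}$ are orthonormal in $L^2(\nu)$. By the triangle and Cauchy–Schwarz inequalities,
$$\|g_j\|_{L^2(\nu)}\le\sum_{m\ne0}\Big(\sum_{2^j\le k<2^{j+1}}\frac{a^2}{k^2}|\widehat\psi_k(m)|^2\Big)^{1/2}\le C2^{-j/2}.$$
In particular, the functions $g$ are bounded in $L^2(\nu)$, so the means are valid centering constants.

The set $U_j=\{|g_j|>(j+1)^{-2}\}$ has measure at most $C(j+1)^42^{-j}$. If $j$ is the largest index with $x\in U_j$, then (10) gives $g(x)\le a\alpha j\log2+C$. If there is no such index, then $g(x)\le C$. Therefore
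$$\nu(e^{\beta g})\le C+C\sum_{j\ge0}(j+1)^4\,2^{(\beta a\alpha-1)j}.$$
This bound is independent of $g$ and is finite when $\beta a\alpha<1$.

*The upper bound for the exponent.* There are $x_0$ and $\psi_k$ such that
$$\sum_{k\le N}k^{-1}\psi_k(kx_0)=(\alpha+o(1))\log N.$$
Under (L), take $x_0=0$, $z_k=1$ and $z_k'=0$. Under (S), take $x_0/\pi$ irrational, $u_k=\operatorname{sgn}\cos kx_0$ and $u'_k=\operatorname{sgn}\sin kx_0$, and use the equidistribution of $kx_0$.

The sum $g$ over $k\le N$ is $2aN$-Lipschitz. It is thus at least $(a\alpha+o(1))\log N$ on an arc of length $1/N$. Hence $\nu(e^{\beta g})\ge N^{\beta a\alpha-1+o(1)}$, which is unbounded when $\beta a\alpha>1$. Omitting a fixed number of initial coordinates does not affect this. ∎

**Remark 3.** This problem has no such transition for centered Gaussian noise. In that case $\sum_k\varepsilon_kL_k(x)$ is, up to an absolutely convergent part, Wiener's random Fourier series, and it converges uniformly in $x$ almost surely. The sequences $y$ for which $\sum_ky_kL_k(x)$ converges uniformly form a separable Fréchet sample space. On it, (3) is continuous in variation at every noise level.

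## 7. Conclusions

Domination gives a Bayes formula, but for non-Gaussian noise it does not give well-posedness, however the linear sample space is chosen (Theorems 3.6 and 5.2). For the heavy-tailed densities of Section 5.2 and bounded signals, the noise level decides between two extremes: either coordinatewise convergence of the data suffices, or no sample space works (Theorem 5.1). For random series priors and Lipschitz $V$, the same alternative is decided by the inclusion $T(\ell^2)\subset\ell^1$ (Theorem 6.1).

We have not decided the case $\sigma=\sigma_*$. For general unbounded signals, Theorem 3.6 gives a necessary condition and Theorem 4.3(a) a sufficient one, and a gap remains between them. Finally, our negative results concern the posterior probabilities of Borel sets, as in [8]. They do not in general exclude continuity in the weak topology of measures.
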